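# Near-Optimal Noise Tolerance in Zeroth-Order Quasar-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much adversarial error in the function values still allows an $L$-smooth $\tau$-quasar-convex function on $\mathbb R^d$ to be minimized with polynomially many evaluations. Suppose that the minimizer has $\ell_1$ norm at most $R_1$ and $\ell_2$ norm at most $R_2$. Up to logarithmic factors, the critical error for accuracy $\varepsilon$ is
$$\max\Big\{\frac{(\tau\varepsilon)^2}{LR_1^2},\ \frac{(\tau\varepsilon)^{3/2}}{\sqrt{dL}\,R_2},\ \frac{\tau\varepsilon}{d}\Big\}.$$
Above $Cm$ times this level, every randomized algorithm needs more than $e^m$ evaluations. Here $C$ is an absolute constant, $C\varepsilon\le LR_2^2$, and $m$ is any positive integer with $Cm\le\min\{d,LR_1^2/\varepsilon\}$. Continuized Nesterov methods attain the first two terms up to constants. A polynomial-time ellipsoid method with quadratic cuts attains the third, up to the square root of a logarithm.

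**Keywords.** Non-convex optimization, zeroth-order optimization, adversarial noise, lower bounds

**MSC codes.** 90C26, 90C56, 68Q25

## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a smooth function with minimum value $f^*$. We look for an $\varepsilon$-optimal point, that is, a point $\hat x$ with $f(\hat x)-f^*\le\varepsilon$. The only available information consists of values of a fixed Borel function $\tilde f$ such that
$$|\tilde f(x)-f(x)|\le\delta\qquad\text{for all }x\in\mathbb R^d. \tag{1.1}$$
Rounding errors and inexact simulators produce errors of this type, and repeating an evaluation does not reduce them. We want to know how large $\delta$ can be.

**Zeroth-order acceleration for quasar-convex functions.** We work under the following relaxation of convexity [6, 7]. The case $\tau=1$ is star-convexity.

**Assumption 1.1.** There are $\tau\in(0,1]$ and a minimizer $x^*$ such that $\langle\nabla f(x),x-x^*\rangle\ge\tau(f(x)-f^*)$ for all $x$.

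Gbaguidi and Hermant [4] extended the continuized Nesterov method [2, 16] to zeroth-order minimization over this class. With exact values, they use $\mathcal O(d\tau^{-1}\sqrt{L\|x^*\|_2^2/\varepsilon})$ evaluations. With a mirror step adapted to sparse minimizers, the factor $d$ becomes $\sqrt d$, up to logarithms and with $\|x^*\|_1$ in place of $\|x^*\|_2$. They point out that their analysis leaves out the adversarial noise allowed in the convex case by Gorbunov et al. [5]. We determine how far their results can be extended in this direction.

**Admissible noise for convex functions.** Belloni et al. [1] tolerate noise of order $\varepsilon/d$ by simulated annealing. Following Singer and Vondrák [15], Risteski and Li [13] identified the threshold for Lipschitz convex functions, up to logarithms. For smooth convex functions on a Euclidean ball of radius $R$, Pasechnyuk-Vilensky et al. [12] proved that polynomial budgets fail above $\varepsilon^{3/2}/(\sqrt{dL}R)+\varepsilon/d$, again up to logarithms. Loginov et al. [11] tolerate a dimension-free level for highly smooth convex functions on the $\ell_1$ ball.

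**The challenge of large noise without convexity.** Large errors call for averaging over large regions. Averaging preserves convexity, but averaging over a ball of radius $\alpha$ preserves Assumption 1.1 only up to an error $L\alpha^2$ [4]. Simulated annealing relies on approximate log-concavity, which also fails here. Lee and Valiant [10] minimize star-convex functions in polynomial time, using an oracle whose precision is chosen by the algorithm. To our knowledge, it was not known whether the level $\varepsilon/d$ can be reached without convexity, or how the threshold depends on $\tau$.

**Contributions.** We prove a lower bound for all randomized algorithms with unrestricted queries (Theorem 3.1). It shows that quasar-convexity costs a factor $\tau^2$, $\tau^{3/2}$ or $\tau$ in noise tolerance, depending on the regime. We then match each regime, up to logarithms and within the parameter range of that theorem (Theorems 3.3 and 3.4). The main algorithmic idea is a quadratic cut that remains valid however large the sampling region is. We also show that, in high dimension, the $\sqrt d$ count of [4] cannot hold at the optimal noise level (Proposition 3.2).

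## 2. Zeroth-order methods with corrupted evaluations

Throughout, $d\ge2$ and $\delta>0$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants.

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz for $\|\cdot\|$, and the point $x^*$ of Assumption 1.1 belongs to $Q=\{x:\|x\|_1\le R_1,\ \|x\|\le R_2\}$.

The choice $R_1=\sqrt dR_2$ gives the Euclidean setup of [4], and $R_2=R_1$ gives the $1$-norm setup. We set
$$\nu=\frac{\delta}{\tau\varepsilon},\qquad K_p=\frac{LR_p^2}{\tau\varepsilon}\quad(p=1,2),\qquad D=\min\{K_1,\sqrt{dK_2},d\},\qquad k_\varepsilon=\frac1\tau\sqrt{\frac{LR_2^2}{\varepsilon}}.$$
Let $N(\varepsilon,\delta)$ be the least number of evaluations with which some randomized adaptive algorithm returns an $\varepsilon$-optimal point with probability at least $2/3$, for every $f$ satisfying Assumptions 1.1 and 2.1 and every $\tilde f$ satisfying (1.1). The algorithm knows all the parameters.

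### 2.1. Our Methods

**A continuized scheme.** Let $g(y)$ be a gradient estimator and let $\Pi_Q$ be the Euclidean projection on $Q$. A stage with parameter $\eta$ starts from a point $x_0$ and from $z_0=0$. It performs $\lceil12/(\tau\eta)\rceil$ iterations of
$$y_k=z_k+e^{-\eta E_k}(x_k-z_k),\qquad x_{k+1}=y_k-\frac{g_k}{2L},\qquad z_{k+1}=\Pi_Q\Big(z_k-\frac{g_k}{4L\eta}\Big). \tag{CN}$$
The $E_k$ are independent exponential variables of mean one, and $g_k$ is a fresh copy of $g(y_k)$. The stage returns one of the $y_k$, chosen uniformly at random.

We run stages $j=0,1,\dots$ with $\eta=2^{-j/2}$ as long as $2^{-j}LR_2^2>\varepsilon/4$. The first stage starts at $0$, and each later stage starts at the previous output. There are $\mathcal O(k_\varepsilon)$ iterations in total. This is a restarted form of the method of [2, 4, 16]; see [8] for a projected first-order version.

We use two estimators.

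- *Coordinate estimator.* Let $\lambda=\tau\varepsilon/(256R_1)$ and $\alpha=\lambda/L$. Compute $\hat g_i=(\tilde f(y+\alpha e_i)-\tilde f(y-\alpha e_i))/(2\alpha)$, and set $g_i=\operatorname{sign}(\hat g_i)(|\hat g_i|-\lambda)_+$.
- *Spherical estimator* [3, 14]. Let $\alpha=128\sqrt d\,\nu R_2$ and $V=\tau\varepsilon\sqrt{L\varepsilon}/(16R_2)$. Average $3d\lceil16L^2\alpha^2/V\rceil$ independent copies of $\frac d{2\alpha}(\tilde f(y+\alpha v)-\tilde f(y-\alpha v))v$, with $v$ uniform on the unit sphere.

**An ellipsoid method with quadratic cuts.** For a symmetric matrix $M$ and a vector $p$, let
$$T_{M,p}(u)=\frac{\operatorname{tr}M}{d}+\langle p,u\rangle-u^\top Mu .$$
This polynomial has mean zero on the unit sphere. We fix
$$\Lambda=144LR_2^2,\quad \ell=\log(1+\Lambda/\varepsilon),\quad b=\sqrt{8\log(1280d\ell/\tau)},\quad \gamma=\frac\tau{64},\quad B=3db\ell,$$
$$r=\frac\tau6\sqrt{\frac\varepsilon L},\qquad J=1+\Big\lfloor\frac{12B^2}{\gamma^2}\log\frac{2R_2}{r}\Big\rfloor,\qquad n_0=\Big\lceil\frac{300Jd^4b^2\ell^2}{\gamma^2}\Big\rceil,$$
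and we define
$$M(z)=d(zz^\top-I),\qquad p(z)=\Big(\frac{\|z\|^2-d-1}{b}-db\Big)z .$$

The method maintains an ellipsoid $\{\bar x+Au:\|u\|\le1\}$, initially the ball of center $0$ and radius $2R_2$. It performs $J$ rounds of the following steps, where $\mu^2=\|\bar x\|^2+\|A\|_F^2/d$.

1. If $\mu^2>8R_2^2$, take $M=A^\top A/\mu^2$ and $p=-2A^\top\bar x/\mu^2$.
2. Otherwise, let $X(z)=\bar x+Az/(db)$, and let $Z$ be a standard Gaussian vector. Evaluate $\tilde f$ at $n_0$ independent copies of $X(Z)$. Let $t_0$ be the smallest value obtained, minus $\varepsilon/4$, and put
$$\phi(t)=\log\big(1+\min\{(t-t_0)_+,\Lambda\}/\varepsilon\big).$$
Take for $(M,p)$ the average of $n_0$ fresh copies of $\phi(\tilde f(X(Z)))\,(M(Z),p(Z))$.
3. If $\max\{\|M\|,\|p\|\}>B$, stop. Otherwise, the new ellipsoid is the image under $u\mapsto\bar x+Au$ of
$$\Big\{u:\ \|u\|^2-1\le\frac{\gamma}{3B^2}\big(T_{M,p}(u)-\gamma\big)\Big\}. \tag{2.1}$$

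The output is the queried point with the smallest value of $\tilde f$.

**Remark 2.2.** Gaussian averages of a logarithm of $f$ were used within an ellipsoid method in [10], with linear cuts. Gaussian estimates of second-order information drive the convex bandit method of [9]. What removes the need for convexity here is the specific kernel $T_{M(z),p(z)}$, derived in Section 4.3.

### 2.2. Analysis Tool: A Hidden Valley

Fix integers $s,n$ with $sn\le d$, a number $h\in(0,1]$, and $s$ disjoint blocks of $n$ coordinates. In each block, independently, choose one coordinate and one sign uniformly at random. This defines $w\in\{-1,0,1\}^d$ with $s$ nonzero entries.

The Huber function $H_\kappa(t)=\max_{|u|\le1}(ut-\kappa u^2)$ equals $t^2/(4\kappa)$ for $|t|\le2\kappa$, and $|t|-\kappa$ otherwise. For $\theta\in[0,1]$ and $\kappa=(1-\theta/2)h$, define
$$\psi_w(x,\theta)=\sum_iH_\kappa(x_i-\theta w_i)+\frac{(1-\theta)s}{16},\qquad G_w(x)=\min_{\theta}\psi_w(x,\theta),$$
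$$\psi_\circ(x,\theta)=\sum_iH_\kappa(x_i)+sH_\kappa(\theta)+\frac{(1-\theta)s}{16},\qquad G_\circ(x)=\min_\theta\psi_\circ(x,\theta).$$
Both $\psi_w$ and $\psi_\circ$ are convex in $\theta$, being maxima of affine functions of $\theta$.

The function $G_w$ has a valley leading to $w$, while $G_\circ$ does not depend on $w$. We add a well around $w$ whose depth is of order $1/\tau$ times that of the valley. Let $P_w(x)=\sum_iH_{1/2}(x_i-w_i)$ and $\omega(t)=1-(1-t)_+^2$, and set
$$F_w=G_w+A_\tau\,\omega(8P_w/s),\qquad A_\tau=\frac s{256}\Big(\frac1\tau-1\Big).$$

**Lemma 2.3.** The function $F_w$ is $\tau$-quasar-convex with respect to $w$, and $F_w(w)=0$. It is $(\frac1h+\frac3{16\tau})$-smooth, and it is convex when $\tau=1$. If $P_w(x)\ge s/8$, then
$$F_w(x)=G_w(x)+A_\tau>\frac{s}{256\tau}.$$
For each fixed $x$, we have $\mathbb P(P_w(x)<s/8)\le e^{-s/8}$.

**Lemma 2.4.** Assume $hn\ge8$. For each fixed $x$, one of the following holds.

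(i) $G_w(x)=G_\circ(x)$ with probability at least $1-e^{-s/32}$.

(ii) There is a random variable $Y\ge0$ such that $|G_w(x)-G_\circ(x)|\le\frac23hY$ whenever $Y\le3s/64$, and
$$\mathbb P(Y>t)\le2e^{-t+2s/(hn)}\quad(t>0),\qquad \mathbb P(Y>t)\le\frac{2s}{hnt^2}\quad(0<t\le1).$$

Both lemmas are proved in Appendix A.

## 3. Complexity results

We begin with the lower bounds. Let $C_0=2^{21}$; the constants are not optimized.

**Theorem 3.1.** Let $m\ge1$ be an integer such that $d\ge C_0m$, $LR_2^2\ge C_0\varepsilon$ and $LR_1^2\ge C_0m\varepsilon$. If
$$\nu\ge C_0\max\Big\{\frac m{K_1},\ \sqrt{\frac m{dK_2}},\ \frac md\Big\},$$
then $N(\varepsilon,\delta)>e^m$. For $\tau=1$, this already holds over convex functions.

*Sketch of Proof.* We rescale $F_w$. At any fixed point, with high probability, the well is invisible and the noise can replace $G_w$ by $G_\circ$. The three terms arise from fitting $s,n,h$ to $d,L,R_1,R_2$. The full proof is in Section 4.1.

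The same functions give a trade-off below the threshold.

**Proposition 3.2.** Suppose that $R_2=R_1$, $LR_1^2\ge C_0\varepsilon\log d$, $K_1\le d$ and $\nu\le1/K_1$. Then
$$N(\varepsilon,\delta)+1\ge\frac{dK_1\nu^2}{C\log d}.$$

We now turn to the upper bounds.

**Theorem 3.3.** Suppose that Assumptions 1.1 and 2.1 hold and that $\varepsilon\le LR_2^2$. In each case below, (CN) returns an $\varepsilon$-optimal point with probability at least $2/3$.

(i) If $\nu\le2^{-17}/K_1$, use the coordinate estimator. The cost is $\mathcal O(dk_\varepsilon)$ evaluations.

(ii) If $\nu\le2^{-10}/\sqrt{dK_2}$, use the spherical estimator. The cost is $\mathcal O(dk_\varepsilon+(dK_2\nu)^2)$ evaluations.

**Theorem 3.4.** Suppose that Assumptions 1.1 and 2.1 hold, that $\varepsilon\le LR_2^2$, and that $\nu\le1/(640db)$. Then the ellipsoid method returns an $\varepsilon$-optimal point with probability at least $2/3$. Its numbers of evaluations and of real arithmetic operations are polynomial in $d$, $1/\tau$ and $\ell$.

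*Sketch of Proof.* We integrate the quasar-convexity inequality against a weight that depends on the candidate minimizer. This yields a quadratic polynomial that is positive near $x^*$ and has mean zero on the boundary of the current ellipsoid. Such a polynomial always provides a smaller ellipsoid. The full proof is in Section 4.3.

Since $1/\tau\le K_2$ when $\varepsilon\le LR_2^2$, the three theorems combine as follows.

**Corollary 3.5.** Suppose that $LR_2^2\ge C_0\varepsilon$.

- If $\delta\le\tau\varepsilon/(CD\sqrt{\log(dK_2)})$, then $N(\varepsilon,\delta)$ is at most polynomial in $d$ and $K_2$.
- If $\delta\ge C_0m\,\tau\varepsilon/D$ for an integer $1\le m\le\min\{d,LR_1^2/\varepsilon\}/C_0$, then $N(\varepsilon,\delta)>e^m$.

| Value of $D$ | Critical level $\tau\varepsilon/D$ | Method | Evaluations |
|---|---|---|---|
| $K_1$ | $(\tau\varepsilon)^2/(LR_1^2)$ | (CN), coordinate | $dk_\varepsilon$ |
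| $\sqrt{dK_2}$ | $(\tau\varepsilon)^{3/2}/(\sqrt{dL}R_2)$ | (CN), spherical | $dk_\varepsilon+dK_2$ |
| $d$ | $\tau\varepsilon/d$ | ellipsoid | $\operatorname{poly}(d,1/\tau,\ell)$ |

*Table 1. The three regimes of Corollary 3.5. Constants and logarithmic factors are omitted.*

**Comparison with Gbaguidi and Hermant [4].** Our hard functions satisfy the assumptions of [4], with strong growth constant $1$ and zero variance. The lower bounds therefore also apply to that stochastic model once adversarial errors are added. Our upper bounds concern (1.1) only.

By Theorem 3.3, the accelerated count $\mathcal O(dk_\varepsilon)$ survives up to the critical level in the first regime. In contrast, the $1$-norm count of [4], which is $\sqrt{dK_1/\tau}$ up to logarithms, cannot survive in high dimension. Under the hypotheses of Proposition 3.2, the level $\nu=2^{-17}/K_1$ requires order $d/(K_1\log d)$ evaluations. This is larger once $d$ exceeds $K_1^3/\tau$ by a polylogarithmic factor.

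In the second regime, acceleration survives for $\delta$ up to order $\tau^{3/2}\varepsilon^{7/4}/(\sqrt d\,(LR_2^2)^{3/4})$. We do not know whether the term $(dK_2\nu)^2$ is necessary between this level and the critical one.

**Comparison with the convex case.** For $\tau=1$, the last two terms of Theorem 3.1 have the orders found in [12]. The dependence on $\tau$ and the lower bound in the first regime are, to our knowledge, new. Theorem 3.4 shows that star-convex functions tolerate the level $\varepsilon/d$ of [1], up to the square root of a logarithm.

## 4. Proofs of the Complexity Results

### 4.1. Lower Bounds: Proofs of Theorem 3.1 and Proposition 3.2

We use the standard argument of a common reference oracle [12, 13, 15].

**Lemma 4.1.** Let $r_0^2=\min\{R_2^2,R_1^2/s\}$. Assume that
$$h\min\{K_2,K_1/s\}\ge512,\qquad Lr_0^2\ge96\varepsilon. \tag{4.1}$$
If $\mathbb P(|G_w(x)-G_\circ(x)|>s\nu/256)\le\pi$ for every $x$, then
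$$(N(\varepsilon,\delta)+1)(\pi+e^{-s/8})\ge2/3 .$$

*Proof.* Let $a=r_0/\sqrt s$ and
$$f_w(x)=\frac{256\tau\varepsilon}{s}F_w(x/a),\qquad f_\circ(x)=\frac{256\tau\varepsilon}s\big(G_\circ(x/a)+A_\tau\big).$$
By Lemma 2.3, $f_w$ is $\tau$-quasar-convex with respect to $aw\in Q$. By (4.1), its smoothness constant is at most $256\tau\varepsilon/(hr_0^2)+48\varepsilon/r_0^2\le L$.

Call $x$ *typical* if $P_w(x/a)\ge s/8$ and $|G_w(x/a)-G_\circ(x/a)|\le s\nu/256$. At a typical point, $f_w(x)>\varepsilon$ and $|f_w(x)-f_\circ(x)|\le\delta$. Define $\tilde f_w=f_\circ$ at typical points and $\tilde f_w=f_w$ elsewhere. Then (1.1) holds.

Fix the random seed of an algorithm with $N$ evaluations, and run it on $f_\circ$. Its queries and its output are $N+1$ points that do not depend on $w$. All of them are typical with probability at least $1-(N+1)(\pi+e^{-s/8})$. In that event, by induction, the run on $\tilde f_w$ is identical, and its output is not $\varepsilon$-optimal. Averaging over the seed gives a $w$ for which the success probability is at most $(N+1)(\pi+e^{-s/8})$. ∎

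*Proof of Theorem 3.1.* Let $U=\min\{K_1/m,\sqrt{dK_2/m},d/m\}$. The hypotheses give $U\ge C_0$, $\tau K_2\ge C_0$ and $\nu\ge C_0/U$. Choose
$$n=\lfloor U/2^{10}\rfloor,\qquad s=\max\{128m,\lceil512mn/K_2\rceil\},\qquad h=\frac s{mn}.$$
Then $n\ge U/2^{11}\ge128$ and $s\le\max\{128m,2^{10}mn/K_2\}$. The required conditions follow.

- We have $sn\le d$, because $2^{10}mn\le d$ and $2^{20}mn^2\le dK_2$.
- We have $h\le1$, because $n\ge128$ and $K_2\ge2^{10}$. Also $hn=s/m\ge128$.
- We have $h\min\{K_2,K_1/s\}=\min\{sK_2,K_1\}/(mn)\ge512$.
- Since $2^{10}mn\le K_1$, we have $LR_1^2/(s\varepsilon)\ge\min\{C_0/128,\tau K_2\}\ge96$. Hence $Lr_0^2\ge96\varepsilon$.

Apply Lemma 2.4 with $t=6m\le3s/64$, noting that $2s/(hn)=2m$. With probability at least $1-2e^{-4m}$,
$$|G_w(x)-G_\circ(x)|\le4hm=\frac{4s}n\le\frac{s\nu}{256}.$$
Lemma 4.1 gives $3e^{-4m}(N(\varepsilon,\delta)+1)\ge2/3$. Therefore $N(\varepsilon,\delta)>e^m$. ∎

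*Proof of Proposition 3.2.* Take
$$s=128\lceil\log d\rceil,\qquad n=\lfloor d/s\rfloor,\qquad h=512s/K_1 .$$
Since $d\ge K_1\ge C_0\log d$, we have $h\le1$, $n\ge d/(2s)$ and $hn\ge8$, and (4.1) holds.

Let $t=2^{-17}\nu K_1\le1$, so that $\frac23ht\le s\nu/256$. By Lemma 2.4, we may apply Lemma 4.1 with
$$\pi=d^{-4}+\frac{2s}{hnt^2}=d^{-4}+\frac{2^{26}}{nK_1\nu^2}.$$
As $K_1\nu^2\le1$, it follows that $\pi+e^{-s/8}\le C\log d/(dK_1\nu^2)$. ∎

### 4.2. Continuized Scheme: Proof of Theorem 3.3

**Lemma 4.2.** Let $F\ge f^*$ be $L$-smooth, with $F(0)-f^*\le LR_2^2$. Write $\bar g(y)=\mathbb E\,g(y)$. Assume that for all $y\in\mathbb R^d$ and $z\in Q$,
$$\langle\nabla F(y),y-x^*\rangle\ge\tau(F(y)-f^*)-\tau\varepsilon/64, \tag{4.2}$$
$$\langle\nabla F(y)-\bar g(y),z-x^*\rangle\le\tau\varepsilon/64, \tag{4.3}$$
$$\mathbb E\|g(y)\|^2\le2\langle\nabla F(y),\bar g(y)\rangle+V. \tag{4.4}$$
Then the output $\hat x$ of the scheme satisfies $\mathbb EF(\hat x)-f^*\le\varepsilon/4$.

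*Proof.* Consider one stage, and let $\Delta=\eta^2LR_2^2>\varepsilon/4$. It suffices to show that an expected gap of at most $\Delta$ at its input becomes at most $\Delta/2$ at its output.

If $\varphi$ is $C^1$ with bounded derivative, integration by parts gives $\mathbb E\varphi(E_k)-\varphi(0)=\mathbb E\varphi'(E_k)$. Applying this to $\varphi(t)=F(z_k+e^{-\eta t}(x_k-z_k))$, we get
$$\mathbb EF(y_k)-\mathbb EF(x_k)=\eta\,\mathbb E\langle\nabla F(y_k),z_k-y_k\rangle .$$
Smoothness and (4.4) give
$$\mathbb EF(x_{k+1})\le\mathbb EF(y_k)-\frac{\mathbb E\|g_k\|^2}{8L}+\frac V{4L}.$$
Since $x^*\in Q$, the projection step gives
$$2L\eta^2\,\mathbb E\|z_{k+1}-x^*\|^2\le2L\eta^2\,\mathbb E\|z_k-x^*\|^2-\eta\,\mathbb E\langle\bar g(y_k),z_k-x^*\rangle+\frac{\mathbb E\|g_k\|^2}{8L}.$$

Let $\mathcal L_k=\mathbb E[F(x_k)-f^*+2L\eta^2\|z_k-x^*\|^2]$, so that $\mathcal L_k\ge0$ and $\mathcal L_0\le3\Delta$. Adding the three displays and using (4.2) and (4.3),
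$$\mathcal L_{k+1}-\mathcal L_k\le-\eta\tau\,\mathbb E[F(y_k)-f^*]+\frac{\eta\tau\varepsilon}{32}+\frac V{4L}.$$
Summing over the stage, the expected gap of its output is at most
$$\frac\Delta4+\frac\varepsilon{32}+\frac{\varepsilon}{64}\sqrt{\frac\varepsilon\Delta}\le\frac\Delta2 .\qquad∎$$

*Proof of Theorem 3.3(i).* Take $F=f$. The hypothesis reads $\delta\le\lambda^2/(2L)$, so
$$\|\hat g-\nabla f(y)\|_\infty\le L\alpha/2+\delta/\alpha\le\lambda .$$
Hence $\|g-\nabla f(y)\|_\infty\le2\lambda$, which gives (4.3) because $\|z-x^*\|_1\le2R_1$. The thresholding also ensures that $g_i\,\partial_if(y)\ge g_i^2$ for every $i$, which gives (4.4). Each iteration uses $2d$ evaluations. We conclude with Lemma 4.2 and Markov's inequality. ∎

*Proof of Theorem 3.3(ii).* Take $F(y)=\mathbb Ef(y+\alpha u)$, with $u$ uniform in the unit ball. Then $F\ge f^*$ is $L$-smooth and $|F-f|\le L\alpha^2/2$. The hypothesis gives $L\alpha^2\le\tau\varepsilon/64$, and in particular $F(0)-f^*\le LR_2^2$.

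As in [4], condition (4.2) follows from
$$\langle\nabla F(y),y-x^*\rangle=\mathbb E\langle\nabla f(y+\alpha u),y+\alpha u-x^*\rangle-\mathbb E\langle\nabla f(y+\alpha u)-\nabla f(y),\alpha u\rangle\ge\tau(F(y)-f^*)-L\alpha^2 .$$

Without noise, the estimator has mean $\nabla F(y)$ [3]. For a unit vector $e$, we have $\mathbb E|\langle v,e\rangle|\le d^{-1/2}$. The bias therefore has norm at most $\beta=\sqrt d\,\delta/\alpha=\tau\varepsilon/(128R_2)$, which gives (4.3).

The function
$$\chi(v)=\tfrac12\big(f(y+\alpha v)-f(y-\alpha v)\big)-\alpha\langle\nabla F(y),v\rangle$$
is odd, and $\|\nabla\chi\|\le2L\alpha^2$ on the sphere. The Poincaré inequality on the sphere, whose constant is $1/(d-1)$, gives $\mathbb E\chi^2\le8L^2\alpha^4/d$. One sample thus has second moment at most $3d(\|\nabla F\|^2+8L^2\alpha^2+\beta^2)$. After averaging,
$$\mathbb E\|g\|^2\le\|\bar g\|^2+\|\nabla F\|^2+\beta^2+\frac V2\le2\langle\nabla F,\bar g\rangle+2\beta^2+\frac V2 .$$
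Since $\varepsilon\le LR_2^2$, we have $2\beta^2\le V/2$, so (4.4) holds.

Lemma 4.2 yields $\mathbb Ef(\hat x)-f^*\le\varepsilon/4+\varepsilon/128$, and Markov's inequality applies. The number of evaluations is
$$\mathcal O\big(dk_\varepsilon(1+L^2\alpha^2/V)\big)=\mathcal O\big(dk_\varepsilon+(dK_2\nu)^2\big).\qquad∎$$

### 4.3. Quadratic Cuts: Proof of Theorem 3.4

Let $\mathcal B$ be the ball of center $x^*$ and radius $r\le R_2$. Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Combining this with Assumption 1.1, we obtain
$$\langle\nabla f(x),x-y\rangle\ge\frac\tau2(f(x)-f^*)\qquad\text{if }y\in\mathcal B\text{ and }f(x)-f^*\ge\varepsilon/4. \tag{4.5}$$

The next lemma is the key step. Write $q(z,u)=T_{M(z),p(z)}(u)$.

**Lemma 4.3.** Consider Step 2 of a round, once $t_0$ is fixed. Suppose that $t_0\ge f^*+\varepsilon/4$ and $\mathbb P(f(X(Z))\le t_0)\le1/16$. If $\|u\|\le1$ and $\bar x+Au\in\mathcal B$, then
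$$\mathbb E\big[\phi(\tilde f(X(Z)))\,q(Z,u)\big]\ge2\gamma .$$

*Proof.* Let $y=\bar x+Au$ and $\Phi(z)=\phi(f(X(z)))$. The function $\Phi$ is locally Lipschitz, takes values in $[0,\ell]$, and has a gradient of at most linear growth.

*Pointwise inequality.* Let $\mathcal A=\{z:t_0<f(X(z))<t_0+\Lambda\}$. Outside $\mathcal A$, we have $\nabla\Phi=0$ almost everywhere. On $\mathcal A$, write $x=X(z)$, so that $x-y=A(z-dbu)/(db)$. By (4.5),
$$\langle\nabla\Phi(z),z-dbu\rangle=\frac{\langle\nabla f(x),x-y\rangle}{\varepsilon+f(x)-t_0}\ge\frac\tau2\cdot\frac{\varepsilon/4+f(x)-t_0}{\varepsilon+f(x)-t_0}\ge\frac\tau8 .$$

Since $\mathbb E\|X(Z)\|^2\le\mu^2\le8R_2^2$, smoothness gives $\mathbb Ef(X(Z))-f^*\le9LR_2^2=\Lambda/16$. By Markov's inequality and the hypothesis, $\mathbb P(Z\in\mathcal A)\ge7/8$.

*Weighted inequality.* Introduce the weight $W(z)=1+\langle u,z\rangle/b$. We have $W(Z)\ge1$ with probability at least $1/2$. Therefore
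$$\mathbb E\big[W(Z)_+\langle\nabla\Phi(Z),Z-dbu\rangle\big]\ge\frac38\cdot\frac\tau8=3\gamma . \tag{4.6}$$

*Integration by parts.* Let $\Xi(z)=W(z)(z-dbu)$. The weight is chosen so that $\Xi(z)$ averages to zero when $u$ ranges over the unit sphere. Direct computation gives
$$\langle z,\Xi(z)\rangle-\operatorname{div}\Xi(z)=(\|z\|^2-d)+\langle u,z\rangle\Big(\frac{\|z\|^2-d-1}b-db\Big)-d\big(\langle u,z\rangle^2-\|u\|^2\big)=q(z,u).$$
Apply Gaussian integration by parts to the locally Lipschitz field $W(z)_+(z-dbu)$. The left side of (4.6) then equals $\mathbb E[\Phi(Z)q(Z,u)\mathbf 1_{W(Z)>0}]$.

*Error terms.* By Lemma A.1, $\mathbb E\,q(Z,u)^2\le25d^2b^2$. Moreover $\mathbb P(W(Z)\le0)\le e^{-b^2/2}$. The Cauchy–Schwarz inequality gives
$$\big|\mathbb E[\Phi(Z)q(Z,u)\mathbf 1_{W(Z)\le0}]\big|\le5db\ell\,e^{-b^2/4}\le10d\ell\,e^{-b^2/8}=\gamma/2 .$$
Finally, $\phi$ is $1/\varepsilon$-Lipschitz. Replacing $f$ by $\tilde f$ thus changes $\mathbb E[\Phi(Z)q(Z,u)]$ by at most $5db\,\delta/\varepsilon\le\gamma/2$. Subtracting both errors from (4.6) proves the lemma. ∎

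**Lemma 4.4.** If $\|M\|,\|p\|\le B$, then (2.1) is an ellipsoid. It contains every $u$ with $\|u\|\le1$ and $T_{M,p}(u)\ge\gamma$. Its volume is at most $\exp(-d\gamma^2/(12B^2))$ times that of the unit ball.

*Proof.* The inclusion is immediate. Let $\zeta=\gamma/(3B^2)$ and $S=I+\zeta M$. Since $\gamma\le B$, we have $\zeta\gamma\le\zeta B\le1/3$, and so $S\succeq\frac23I$. Completing the square, (2.1) reads $(u-u_0)^\top S(u-u_0)\le\varrho^2$, where
$$u_0=\frac\zeta2S^{-1}p,\qquad \varrho^2=1+\frac{\zeta\operatorname{tr}M}{d}-\zeta\gamma+\frac{\zeta^2}4p^\top S^{-1}p>0 .$$
We use $t-t^2\le\log(1+t)$ for $|t|\le1/2$, and $\log(1+t)\le t$. The terms in $\operatorname{tr}M$ cancel, and the logarithm of the volume ratio satisfies
$$\frac d2\log\varrho^2-\frac12\log\det S\le-\frac d2\zeta\gamma+\frac34d\zeta^2B^2=-\frac{d\gamma^2}{12B^2}.\qquad∎$$

*Proof of Theorem 3.4.* Note that $\delta<\varepsilon/4$. Consider a round that uses Step 2. We call it *regular* if both of the following hold.

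(a) $\mathbb P(f(X(Z))\le t_0)\le1/16$, where the probability is over a fresh $Z$.

(b) $M$ and $p$ are within $\gamma/3$ of their expectations given $t_0$, in Frobenius and Euclidean norm respectively.

The inequality $f(X(Z))\le t_0$ forces $\tilde f(X(Z))$ to lie strictly below all the values of the first sample. So (a) holds as soon as one of those values is at most the $1/16$-quantile of $\tilde f(X(Z))$. Hence (a) fails with probability at most $(15/16)^{n_0}\le16/n_0$. By Lemma A.1 and Chebyshev's inequality, (b) fails with probability at most $81d^4b^2\ell^2/(n_0\gamma^2)$. By the choice of $n_0$, all these rounds are regular with probability at least $2/3$. We work on this event.

Suppose that no queried point satisfies $\tilde f\le f^*+\varepsilon/2$. We show by induction that the method never stops early and that every ellipsoid contains $\mathcal B$. The initial ellipsoid does. By Lemma 4.4, it suffices to check in each round that $\|M\|,\|p\|\le B$, and that $T_{M,p}(u)\ge\gamma$ whenever $\bar x+Au\in\mathcal B$.

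In Step 1, we have $\|M\|\le d$ and $\|p\|\le\sqrt d$. Points of $\mathcal B$ have norm at most $2R_2$, so
$$T_{M,p}(u)=1-\|\bar x+Au\|^2/\mu^2\ge1/2\ge\gamma .$$

In Step 2, we have $t_0\ge f^*+\varepsilon/4$, so Lemma 4.3 applies. By (b), $T_{M,p}$ differs from its expectation by at most $\gamma$ on the unit ball. Hence $T_{M,p}(u)\ge\gamma$. Since $0\le\phi\le\ell$, Lemma A.1 bounds the norms of the expectations of $M$ and $p$ by $\frac52db\ell$. With (b), this gives $\|M\|,\|p\|\le B$.

After $J$ rounds, Lemma 4.4 gives an ellipsoid that contains $\mathcal B$ and has smaller volume than $\mathcal B$. This is impossible. So some queried point satisfies $\tilde f\le f^*+\varepsilon/2$, and the output satisfies $f\le f^*+\varepsilon/2+\delta\le f^*+\varepsilon$.

The method uses at most $2n_0J$ evaluations, and each update requires only standard linear algebra. Both costs are polynomial in $d$, $1/\tau$ and $\ell$. ∎

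## Appendix A. Technical lemmas

### A.1. Proof of Lemma 2.3

By the definition of $H_\kappa$, the quantity $\psi_w(x,\theta)$ is a maximum over $u\in[-1,1]^d$ of a function that is concave in $u$ and affine in $\theta$. The minimax theorem gives
$$G_w(x)=\max_{u\in[-1,1]^d}\Big\{\langle u,x-w\rangle-\frac h2\|u\|^2-\Big(\frac h2\|u\|^2-\langle u,w\rangle-\frac s{16}\Big)_+\Big\}.$$
Thus $G_w$ is the conjugate of an $h$-strongly convex function, so it is convex and $1/h$-smooth. The formula also shows that $G_w\ge0=G_w(w)$.

Take $u=v/16$ with $v\in[-1,1]^d$. Then $-\langle u,w\rangle\le s/16$, so the positive part is at most $\frac h2\|u\|^2$. Consequently
$$G_w(x)\ge\frac1{16}\max_v\Big\{\langle v,x-w\rangle-\frac h{16}\|v\|^2\Big\}\ge\frac{P_w(x)}{16}. \tag{A.1}$$

Since $\omega(t)\le2t$, inequality (A.1) gives $F_w\le(1+256A_\tau/s)G_w=G_w/\tau$. The function $\omega$ is nondecreasing, and $P_w$ is convex with minimizer $w$. Therefore
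$$\langle\nabla F_w(x),x-w\rangle\ge\langle\nabla G_w(x),x-w\rangle\ge G_w(x)\ge\tau F_w(x).$$
When $\tau=1$, we have $F_w=G_w$, which is convex.

The function $P_w$ is $1$-smooth and satisfies $\|\nabla P_w\|^2\le2P_w$. The gradient of $\omega(8P_w/s)$ is $\frac{16}s(1-8P_w/s)_+\nabla P_w$. Along any unit-speed line, its derivative has norm at most
$$\frac{16}s\Big(1+\frac8s\|\nabla P_w\|^2\,\mathbf 1_{P_w\le s/8}\Big)\le\frac{48}s$$
almost everywhere. Since $48A_\tau/s\le3/(16\tau)$, the smoothness bound follows.

If $P_w(x)\ge s/8$, then (A.1) gives $F_w(x)=G_w(x)+A_\tau\ge s/128+A_\tau>s/(256\tau)$.

Finally, fix $x$. In each block, independently, the chosen coordinate satisfies $w_ix_i\le0$ with probability at least $1/2$. It then contributes at least $1/2$ to $P_w(x)$. By Hoeffding's inequality, fewer than $s/4$ blocks do so with probability at most $e^{-s/8}$. ∎

### A.2. Proof of Lemma 2.4

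Fix $x$, and let $u_i=H_h'(x_i)$, which is $x_i/(2h)$ clipped to $[-1,1]$. Let $\psi^0$ be the common value of $\psi_w(x,0)$ and $\psi_\circ(x,0)$.

**Case 1: $h\|u\|^2\ge s/4$.** Inserting $u$ in the definition of $H_\kappa$, we obtain
$$\psi_w(x,\theta)\ge\psi^0+\theta\Big(\frac h2\|u\|^2-\frac s{16}-\langle u,w\rangle\Big).$$
The same bound holds for $\psi_\circ$ without the term $\langle u,w\rangle$. With $t=h\|u\|^2/4\ge s/16$, it follows that $G_w(x)=G_\circ(x)=\psi^0$ whenever $\langle u,w\rangle\le t$.

The blocks are independent, and $\cosh u_i\le1+u_i^2$. Since $hn\ge8$, this gives
$$\mathbb Ee^{\langle u,w\rangle}\le e^{\|u\|^2/n}\le e^{t/2}.$$
Hence $\mathbb P(\langle u,w\rangle>t)\le e^{-t/2}\le e^{-s/32}$, which proves (i).

**Case 2: $h\|u\|^2<s/4$.** Define
$$Y_1=\sum_{i:|x_i|\le h}u_iw_i,\qquad Y_2=\#\{i:|x_i|>h,\ w_i\ne0\},\qquad Y=|Y_1|+Y_2 .$$
Let $\theta\le h/2$, so that $3h/4\le\kappa\le h$. We have
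$$\psi_w(x,\theta)-\psi_\circ(x,\theta)=\sum_{i:w_i\ne0}\big[H_\kappa(x_i-\theta w_i)-H_\kappa(x_i)-H_\kappa(\theta)\big].$$
If $|x_i|\le h$, all three arguments lie in the quadratic zone, and the bracket equals $-\theta(h/\kappa)u_iw_i$. Otherwise its absolute value is at most $\theta+\theta^2/(4\kappa)\le7\theta/6$. Thus
$$|\psi_w(x,\theta)-\psi_\circ(x,\theta)|\le\tfrac43\theta Y\le\tfrac23hY\qquad\text{for }\theta\in[0,h/2]. \tag{A.2}$$

Since $H_\kappa\ge H_h$, we have
$$\psi_\circ(x,h/2)-\psi^0\ge\frac{sh}{16}-\frac{sh}{32}=\frac{sh}{32}.$$
If $Y\le3s/64$, then (A.2) also gives $\psi_w(x,h/2)\ge\psi^0$. By convexity in $\theta$, both minima are then attained in $[0,h/2]$. So (A.2) yields $|G_w(x)-G_\circ(x)|\le\frac23hY$.

It remains to bound the tails of $Y$. If $|x_i|>h$, then $u_i^2>1/4$, and so $e\le1+8u_i^2$. By independence of the blocks,
$$\mathbb Ee^{\pm Y_1+Y_2}\le e^{8\|u\|^2/n}\le e^{2s/(hn)},$$
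which gives the first tail bound. For $t\le1$,
$$\mathbb P(Y>t)\le\mathbb EY_2+\frac{\mathbb EY_1^2}{t^2}\le\Big(4+\frac1{t^2}\Big)\frac{\|u\|^2}n\le\frac{2s}{hnt^2}.\qquad∎$$

### A.3. Gaussian Moment Bounds

**Lemma A.1.** Let $e$ be a unit vector and let $\|u\|\le1$. Then
$$\mathbb E(e^\top M(Z)e)^2=2d^2,\qquad \mathbb E\langle p(Z),e\rangle^2\le(\tfrac52db)^2,\qquad \mathbb E\,q(Z,u)^2\le25d^2b^2,$$
and $\mathbb E\|M(Z)\|_F^2+\mathbb E\|p(Z)\|^2\le9d^4b^2$.

*Proof.* The first identity follows from $\operatorname{Var}(Z_1^2)=2$.

Write $\|Z\|^2-d-1=(Z_1^2-2)+\sum_{i\ge2}(Z_i^2-1)$. This gives
$$\mathbb E[Z_1^2(\|Z\|^2-d-1)^2]=7+2(d-1)\le(\tfrac32d)^2 .$$
The second bound follows by rotation invariance and the triangle inequality in $L^2$, because $b\ge1$.

The three terms of $q(Z,u)$ have $L^2$ norms at most $\sqrt{2d}$, $\frac52db$ and $\sqrt2\,d$. Their sum is at most $5db$.

Finally, $\mathbb E\|M(Z)\|_F^2=d^2(d^2+d)\le2d^4$ and $\mathbb E\|p(Z)\|^2\le7d^3b^2$. ∎

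## References

[1] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, *Escaping the local minima via simulated annealing: Optimization of approximately convex functions*, COLT, 2015.

[2] M. Even et al., *A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip*, NeurIPS, 2021.

[3] A. Flaxman, A. Kalai, and H. B. McMahan, *Online convex optimization in the bandit setting: Gradient descent without a gradient*, SODA, 2005.

[4] E. Gbaguidi and J. Hermant, *Accelerated stochastic zeroth-order quasar-convex optimization*, arXiv:2607.19965, 2026.

[5] E. Gorbunov, P. Dvurechensky, and A. Gasnikov, *An accelerated method for derivative-free smooth stochastic convex optimization*, SIAM J. Optim., 32 (2022).

[6] M. Hardt, T. Ma, and B. Recht, *Gradient descent learns linear dynamical systems*, J. Mach. Learn. Res., 19 (2018).

[7] O. Hinder, A. Sidford, and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, COLT, 2020.

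[8] I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, and A. Gasnikov, *Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle*, arXiv:2611.04597, 2026.

[9] T. Lattimore and A. György, *A second-order method for stochastic bandit convex optimisation*, COLT, 2023.

[10] J. C. H. Lee and P. Valiant, *Optimizing star-convex functions*, FOCS, 2016.

[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517, 2026.

[12] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov, *Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization*, arXiv:2306.16371.

[13] A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, NeurIPS, 2016.

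[14] O. Shamir, *An optimal algorithm for bandit and zero-order convex optimization with two-point feedback*, J. Mach. Learn. Res., 18 (2017).

[15] Y. Singer and J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, NeurIPS, 2015.

[16] J.-K. Wang and A. Wibisono, *Continuized acceleration for quasar convex functions in non-convex optimization*, ICLR, 2023.
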